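# Spanning Trees Determine the Sharp KL-to-Value Bound in Stochastic Games with Gaussian Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for model-based equilibrium learning convert transition error into value error. For games with Gaussian transitions, Mavroforas and Roosta bound the normalized value error by the root KL error times a multiple of the effective horizon. We determine the best horizon-free factor for every bounded set $K$ of drift values, in every dimension. Up to universal constants and a universal rescaling of $K$, it is the largest minimum-spanning-tree length of a subset of $K$ whose clusters at scale $t$ have at most $e^{t^2}$ points. Edge lengths enter linearly when only the drift is wrong, and quadratically when the covariance may also be wrong. The matching examples are noisy counters, which also give Nash-gap lower bounds for every learner of stationary policies. Under the RKHS assumption of Mavroforas and Roosta at a fixed signal-to-noise ratio, the optimal factor is $\exp(\Theta(\sqrt d))$ in the joint state dimension $d$.

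## 1 Introduction

Model-based multi-agent reinforcement learning fits a transition model and then solves the fitted game. Mavroforas and Roosta (2026) analyze this procedure for games on $\mathbb R^d$ with an unknown drift and Gaussian noise. Let $H=(1-\gamma)^{-1}$, let $M$ bound the rewards, and let $\eta$ be the uniform root KL error of the model. Their Lemma 4.1 bounds the value error of a stationary policy by $\sqrt2\gamma MH^2\eta$. One factor $MH$ is the scale of the values. The remaining factor amplifies the model error, and it diverges as $\gamma\to1$.

Their statistical assumption confines the drift to a bounded set $K$. If $K$ has diameter $D$ in units of the noise, a mixing argument replaces the amplification factor by $\exp(O(1+D^2))$. We show that the optimal factor is a spanning-tree length, which can be exponentially smaller.

**Contributions.**

1. **A dimension-free characterization.** Theorem 4.4 bounds the optimal factor above and below by the same metric functional of $K$. It covers both drift errors and the covariance errors that a Gaussian-process (GP) posterior introduces.

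2. **Lower bounds for equilibrium learning.** Algorithm 1 builds games that attain this functional. Corollary 4.5 shows that no choice of stationary policy avoids the resulting Nash gap.

3. **Sharp dependence on dimension and horizon.** For RKHS drifts at a fixed signal-to-noise ratio, Corollary 4.6 gives the factor $\min\{\sqrt H,\exp(\Theta(\sqrt d))\}$. In fixed dimension, Corollary 4.7 reduces the functional to ordinary spanning-tree length.

## 2 Related Work

**Simulation Lemmas.** The factor $H^2$ in the simulation lemma of Kearns and Singh (2002) is tight for small total-variation errors (Lobel and Parr, 2024). For KL errors, the chain rule gives $H^{3/2}$ by a standard argument, recalled in Section 3.1. Horizon-free bounds on general state spaces usually pay for a mixing time (Mitrophanov, 2005; Rudolf and Schweizer, 2018).

**Structured Perturbations.** The closest earlier results concern finite state spaces. O'Cinneide (1993) showed that relative errors in transition probabilities are amplified by a factor of order the number of states, whatever the mixing time. Solan (2003) proved a counterpart for stochastic games, and Thiede, Van Koten and Weare (2015) gave entrywise refinements. Distinct Gaussian laws have unbounded relative error, and there is no state count here; our functional takes its place. Galatolo and Giulietti (2019) and Antown, Froyland and Galatolo (2022) study the linear response of a fixed system with additive noise. We optimize over the system.

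**Sources of Techniques.** Counters with sticky end states come from finite-memory hypothesis testing (Hellman and Cover, 1970). Storing a scalar along a folded signal curve comes from analog modulation (Wozencraft and Jacobs, 1965). We also use a discrete form of Tanaka's formula, single-linkage clustering (Gower and Ross, 1969), shifted deletion (Baker, 1994), and tours in the cube of a tree (Andreae and Bandelt, 1995).

## 3 Problem Formulation

We define the optimal perturbation constant and then the geometric quantity that describes it. Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences. The standard normal density and upper tail are $\phi$ and $\bar\Phi$, and $Z\sim\mathcal N(0,I_d)$. The first coordinate of a vector $y$ is $y^1$.

### 3.1 Games and learned dynamics

A game has state space $S=\mathbb R^d$, finitely many agents with compact metric action sets, and Borel rewards $|\mathcal R_i|\le M$. We write $z=(s,a)$. The discounted value of agent $i$ under policy $\pi$ and kernel $\mathcal T$ is $V_i^\pi(s;\mathcal T)$. States are measured in units of the noise standard deviation.

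**Assumption 1 (Gaussian Kernels).** The reference and learned kernels are
$$\mathcal T(\cdot\mid z)=\mathcal N(f(z),I),\qquad \widehat{\mathcal T}(\cdot\mid z)=\mathcal N(g(z),\Sigma(z)).$$
The maps $f,g,\Sigma$ are Borel, and $f$ takes values in a nonempty bounded set $K$ of diameter $D$. The *error* of the learned kernel is
$$\eta=\sup_z\sqrt{D_{\rm KL}\bigl(\mathcal T(\cdot\mid z)\,\|\,\widehat{\mathcal T}(\cdot\mid z)\bigr)}.$$
A Gaussian law or kernel has *type 1* if its covariance is $I$. *Type 2* allows any positive-definite covariance.

**Definition 3.1 (Condition Number).** For $\alpha\in\{1,2\}$, let $\kappa_\alpha(K,\gamma)$ be the least number $\kappa$ such that
$$\|V_i^\pi(\cdot;\widehat{\mathcal T})-V_i^\pi(\cdot;\mathcal T)\|_\infty\le\kappa\,MH\eta\tag{3.1}$$
for all such games, all learned kernels of type $\alpha$, and all stationary policies. Set $\kappa_\alpha(K)=\sup_{\gamma<1}\kappa_\alpha(K,\gamma)$.

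By the KL chain rule and Pinsker's inequality, the expected rewards at time $t$ differ by at most $M\eta\sqrt{2t}$. Summing and applying Jensen's inequality gives
$$\kappa_1(K,\gamma)\le\kappa_2(K,\gamma)\le\sqrt{2H}.\tag{3.2}$$

### 3.2 Thin spanning trees

A finite set $F$ is *$t$-connected* if joining all pairs at distance at most $t$ gives a connected graph. Let $n_t(F)$ be the number of components of this graph. Let $\mathrm{MST}_\alpha(F)$ be the minimum, over spanning trees of $F$, of the sum of the $\alpha$-th powers of the edge lengths. Kruskal's algorithm gives
$$\mathrm{MST}_\alpha(F)=\int_0^\infty\alpha t^{\alpha-1}\bigl(n_t(F)-1\bigr)_+\,dt.\tag{3.3}$$

**Definition 3.2 (Thin Length).** A finite set is *thin* if, for every $t>0$, each of its $t$-connected subsets has at most $e^{t^2}$ points. Define
$$\Lambda_\alpha(K)=1+\sup\{\mathrm{MST}_\alpha(F):F\subseteq K\text{ thin}\}.$$

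Points of a thin set are more than $1/2$ apart, and every pair at distance at least $1$ is thin. Hence
$$|F|\le4\Lambda_\alpha(K)\ \text{ for thin }F\subseteq K,\qquad(1+D)^\alpha\le4\Lambda_\alpha(K).\tag{3.4}$$
Expanding a set preserves thinness, so $\Lambda_\alpha(\theta K)$ is nondecreasing in $\theta$.

## 4 Construction and Theoretical Analysis

The lower bound stores an integer in the state. At position $j$, the integer increases when the first noise coordinate exceeds a threshold $\ell_j$. A model error $\eta$ can change this probability by a relative amount of order $\eta\ell_j^\alpha$, and these changes add along the counter. Fix a sufficiently large universal constant $\Theta\ge400$.

**Definition 4.1 (Counter).** A counter in $K$ consists of points $p_0,\dots,p_{N+1}\in K$, with $N\ge1$, and thresholds $\ell_0,\dots,\ell_N\ge2$. With $\delta_{ik}=|p_i-p_k|$, we require for all $i<k$:

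- **(a)** $\delta_{ik}\ge10\max_{i\le j<k}\ell_j$ and $\delta_{ik}^2\ge\Theta\log(1+k-i)$;
- **(b)** if $k\le N$, then $p_i^1\le p_k^1$ or $\delta_{ik}\ge10\ell_k$;
- **(c)** if $i=0$ or $k=N+1$, then $\delta_{ik}^2\ge\Theta\log(N+2)$.

**Algorithm 1 (Counter Game).** The input is a counter and a discount factor.

1. Set $G_j=1/\bar\Phi(\ell_j)$, $x_0=0$ and $x_{j+1}=x_j+G_j$.
2. Let $(\Omega_j)$ be the Voronoi partition of the points, and let $U_j=\{y:y^1>p_j^1+\ell_j\}$. Define
$$V=\sum_{j=0}^{N+1}x_j\mathbf 1_{\Omega_j}+\sum_{j=1}^NG_j\mathbf 1_{\Omega_j\cap U_j},\qquad w_j=\mathbb EV(p_j+Z).$$
3. Give one agent the actions $0,\dots,N+1$ and the drift $f(s,j)=p_j$.
4. Let $\bar V$ be $V$ clipped to $[1/N,\,x_{N+1}-1/N]$. Use the reward $\mathcal R=V-\gamma\bar V$.
5. At state $s$, let $\pi$ randomize between two consecutive actions so that $\mathbb E_{a\sim\pi(\cdot\mid s)}w_a=\bar V(s)$.

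The upper bound limits how often any value function can cross a given level. For bounded Borel $V$ and $m\in\mathbb R^d$, put $X_m=V(m+Z)$, $w(m)=\mathbb EX_m$, and
$$L_m(x)=\mathbb E|X_m-x|-|w(m)-x|=2\min\{\mathbb E(X_m-x)_+,\ \mathbb E(x-X_m)_+\}.$$
This function is nondecreasing for $x\le w(m)$ and nonincreasing for $x\ge w(m)$. Let $\mu=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(s_t,a_t)$ be the occupation measure of $\pi$ under $\mathcal T$, started at $s_0$.

**Lemma 4.1 (Level Crossings).** *Take $V=V_i^\pi(\cdot;\widehat{\mathcal T})$ with $\pi$ stationary. Put $e(z)=\int V\,d\widehat{\mathcal T}(\cdot\mid z)-w(f(z))$ and $\mathcal E=\gamma\int|e|\,d\mu$. Then*
$$|V(s_0)-V_i^\pi(s_0;\mathcal T)|\le H\mathcal E,\qquad \sup_x\ \gamma\int L_{f(z)}(x)\,\mu(dz)\le2M+\mathcal E.$$

*Proof.* See Appendix A.1.

**Lemma 4.2 (A Measure on Levels).** *Fix a bounded Borel $V$, a type $\alpha$, and an integer $k_*\ge0$. There is a measure $\lambda$ on $\mathbb R$ of mass at most $C(\Lambda_\alpha(CK)+2^{\alpha k_*})$ with the following property. Suppose $m\in K$, $\eta\le c2^{-\alpha k_*}$, and $Q$ is a Gaussian law of type $\alpha$ with $D_{\rm KL}(\mathcal N(m,I)\|Q)\le\eta^2$. Then, with $\operatorname{osc}V=\sup V-\inf V$,*
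$$\Bigl|\int V\,dQ-w(m)\Bigr|\le C\eta\Bigl(\int L_m\,d\lambda+e^{-4^{k_*}}\operatorname{osc}V\Bigr).$$

*Proof.* See Appendices A.2 and A.3.

**Lemma 4.3 (Counter Sensitivity).** *If $K$ contains a counter and $H\ge CNx_{N+1}$, then Algorithm 1 is well defined and shows that $\kappa_\alpha(K,\gamma)\ge c\sum_{j=1}^N\ell_j^\alpha$.*

*Proof.* See Appendix A.4.

**Theorem 4.4 (Sharp KL-to-Value Bound).** *There are universal constants $c,C>0$ such that, for every $d$, every nonempty bounded $K\subset\mathbb R^d$, and $\alpha\in\{1,2\}$,*
$$c\,\Lambda_\alpha(cK)\ \le\ \kappa_\alpha(K)\ \le\ C\,\Lambda_\alpha(CK).$$

*Proof.* See Appendix A.5.

Let $\operatorname{gap}(\pi;\mathcal T)$ be the least $\varepsilon$ for which $\pi$ is an $\varepsilon$-Nash equilibrium at every state. Deviations may depend on the history.

**Corollary 4.5 (Nash Gaps).**

*(a) For stationary $\pi$, the gaps under $\mathcal T$ and under a type-$\alpha$ kernel of error $\eta$ differ by at most $C\Lambda_\alpha(CK)MH\eta$.*

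*(b) For each $K$ and $\alpha$, some one-agent, two-action game with drift in $K$ has the following property. For all small $\eta$, there are type-$\alpha$ kernels $\mathcal T_\pm$ of error at most $\eta$ such that every stationary $\pi$ satisfies*
$$\operatorname{gap}(\pi;\mathcal T_+)+\operatorname{gap}(\pi;\mathcal T_-)\ge c\Lambda_\alpha(cK)MH\eta.$$
*Take $T$ large and $\eta=c/\sqrt T$. Any learner that observes $T$ transitions and returns a stationary policy has expected gap at least $c\Lambda_\alpha(cK)MH/\sqrt T$ under one of these kernels.*

*Proof.* See Appendix A.6.

Mavroforas and Roosta assume that each coordinate of $f$ has norm at most $B$ in the RKHS of a common kernel $k$ with bounded diagonal. Let $\kappa_\alpha^{\rm GP}(\beta,d,\gamma)$ be the best constant in (3.1) over all kernels and drifts with $B\sup_z\sqrt{k(z,z)}\le\beta$. In our units, $\beta>0$ is a signal-to-noise ratio.

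**Corollary 4.6 (RKHS Drifts).** *Let $E=d\log(1+\beta/\sqrt d)$. For $\gamma\ge1/2$,*
$$c\min\{\sqrt H,e^{cE}\}\le\kappa_\alpha^{\rm GP}(\beta,d,\gamma)\le C\min\{\sqrt H,e^{CE}\}.$$

*Proof.* See Appendix A.7.

**Corollary 4.7 (Fixed Dimension).** *Up to factors depending only on $d$, the number $\kappa_\alpha(K)$ equals*
$$T_\alpha(K)=1+\sup\{\mathrm{MST}_\alpha(F):F\subseteq K\text{ is }1\text{-separated}\}.$$

*Proof.* See Appendix A.8.

**Proof structure.** Each drift value $m$ gives intervals of levels that $X_m$ crosses. An interval receives more weight when its crossings are rarer. The mass of $\lambda$ is controlled by the largest total weight of disjoint intervals. The location and spread of $X_m$ define a point in the hyperbolic plane, and a tour through these points must be long when the intervals are disjoint. A Gaussian shift inequality transfers this length back to $K$. In the other direction, single-linkage clustering turns a thin set into a counter.

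**Roles of the assumptions.** Stationarity is necessary. With $K=\{0\}$, let an agent play the sign of $s_1^1+\dots+s_t^1$ at time $t$ and receive its action as reward. The derivative of this expected reward under a drift shift is $\sqrt{2t/\pi}$, so the amplification is of order $\sqrt H$. No continuity of the drift, rewards or policy is needed for the upper bound. The drifts in Algorithm 1 are continuous.

**Remark 4.1 (Regional Accuracy).** Suppose the error is at most $\eta$ only for states in a Borel set $\mathcal C$. Let $p=\sup_{s\in\mathcal C,a}\widehat{\mathcal T}(\mathcal C^c\mid s,a)$. Then the value error on $\mathcal C$ is at most
$$MH\bigl(\kappa_2(K,\gamma)\eta+2Hp\bigr).$$
To see this, apply (3.1) to the kernel equal to $\widehat{\mathcal T}$ on $\mathcal C$ and to $\mathcal T$ elsewhere. Couple it with $\widehat{\mathcal T}$ until the first exit, which occurs by time $t$ with probability at most $tp$.

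Some exit term is needed, although Remark 4.1 and Theorem 4.3 of Mavroforas and Roosta contain none. For nonempty compact $\mathcal C\subset\mathbb R$, take $f=0$, $g(s)=\min\{1,\operatorname{dist}(s,\mathcal C)\}$, unit variance and reward $\tanh s$. The regional error is zero, yet the learned value is strictly larger at every state. Their GP estimate of the regional error is unaffected and can be substituted above.

## 5 Controlled Geometric Illustration

**Benchmark.** Let $R=4^j$ with $j\ge1$. We compare three planar drift ranges of diameter about $R$. The four-corner Cantor set starts from a square of side $R$ and repeatedly keeps the four corner squares of one quarter the side.

**Results.** Corollary 4.7 gives the following orders of magnitude.

| Drift range | $\kappa_1$ | $\kappa_2$ |
|---|---|---|
| Two points | $R$ | $R^2$ |
| Segment | $R$ | $R^2$ |
| Four-corner Cantor set | $R\log R$ | $R^2$ |

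For the first two rows, join consecutive points. Every $1$-separated subset of the Cantor set has $n_t\le CR/\max\{1,t\}$ for $t\le2R$. The lower-left corners of its generation-$j$ squares have $n_t\ge4^r$ for $t<2R4^{-r}$ and $1\le r\le j$. The last row now follows from (3.3).

## 6 Discussion

The segment and the Cantor set have comparable covering numbers at all scales, yet their condition numbers differ. Covering numbers therefore do not determine the answer up to constants. The table also shows that covariance error can cost more than drift error of the same KL size. This is relevant when posterior variance is added to the planner's noise.

At fixed $\beta$, the drift range can have diameter of order $\sqrt d$, so mixing gives the factor $e^{O(d)}$. Corollary 4.6 replaces it by $e^{\Theta(\sqrt d)}$. It also shows that the value bound $MH^{3/2}\eta$ is already tight in dimension $O(\log^2H)$.

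## 7 Limitations and Future Work

We do not identify the constants in the exponent of Corollary 4.6, or the exact dependence on a fixed $\gamma$ for every $K$. The RKHS lower bound uses a linear kernel, and a fixed RBF or Matérn kernel may permit a smaller constant. Corollary 4.5(b) uses a discontinuous drift and applies for sufficiently small errors. Stability of equilibrium selection is a separate question.

## 8 Conclusion

The horizon-free cost of Gaussian model error is the thin spanning-tree length of the drift range. This quantity bounds value errors and Nash gaps in every game, and counter games attain it.

## Appendix A: Proofs

We use the following published results.

- **Hypercontractivity** (Nelson, 1973). For $q\ge2$ and $\rho=(q-1)^{-1/2}$, the operator $U_\rho h(y)=\mathbb Eh(\rho y+\sqrt{1-\rho^2}Z)$ satisfies $\|U_\rho h\|_q\le\|h\|_2$ under the standard Gaussian law.
- **Bretagnolle–Huber inequality** (Tsybakov, 2009, Lemma 2.6). For probability laws, $\int\min(dP,dQ)\ge\frac12e^{-D_{\rm KL}(P\|Q)}$.
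- **Stationary near-optimality** (Blackwell, 1965). In a discounted Borel decision problem with bounded rewards, stationary policies approach the optimal value at any prescribed initial state.
- **Purification** (Dvoretzky, Wald and Wolfowitz, 1951). Given finitely many finite atomless signed measures $\mu_j$ and a randomized rule $\pi$ on a finite action set, some measurable $a(\cdot)$ satisfies $\mu_j\{a=i\}=\int\pi(i\mid s)\,\mu_j(ds)$ for all $i,j$.

### A.1 Proof of Lemma 4.1

For bounded Borel $h$, the occupation measure satisfies
$$\int h(s)\,d\mu=(1-\gamma)h(s_0)+\gamma\int\mathbb Eh(f(z)+Z)\,d\mu.\tag{A.1}$$
The Bellman equation is $V(s)=\mathbb E_a[\mathcal R_i(z)+\gamma w(f(z))+\gamma e(z)]$. Integrating it and using (A.1) gives
$$(1-\gamma)V(s_0)=\int\mathcal R_i\,d\mu+\gamma\int e\,d\mu.$$
This proves the first claim.

For $|x|>MH$ we have $L_m(x)=0$. For $|x|\le MH$, the Bellman equation gives
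$$|V(s)-x|\le2M+\gamma\mathbb E_a|w(f(z))-x|+\gamma\mathbb E_a|e(z)|.$$
Integrate and apply (A.1) with $h=|V-x|$. ∎

### A.2 Proof of Lemma 4.2

**Step 1: likelihood ratios.** For this step, translate and rotate so that the two laws are $P=\mathcal N(0,I)$ and $Q=\mathcal N(u,I+\operatorname{diag}v)$. Type 1 means $v=0$. We have
$$2D_{\rm KL}(P\|Q)=\sum_j\Bigl[\log(1+v_j)-\frac{v_j}{1+v_j}+\frac{u_j^2}{1+v_j}\Bigr].$$
For $\eta\le c$, this implies $|u|^2+|v|^2\le C\eta^2$.

For $q\ge2$, let $\widetilde Q$ have parameters $\tilde u=u/\rho$ and $\tilde v=v/\rho^2$, where $\rho=(q-1)^{-1/2}$. Then $|\tilde u|^2+|\tilde v|^2\le C\eta^2q^\alpha$. When this quantity is small, $dQ/dP=U_\rho(d\widetilde Q/dP)$ and
$$\|d\widetilde Q/dP\|_2^2=\prod_j(1-\tilde v_j^2)^{-1/2}e^{\tilde u_j^2/(1-\tilde v_j)}\le1+C\eta^2q^\alpha.$$
By hypercontractivity, $\psi=dQ/dP-1$ satisfies
$$\|\psi\|_q\le C\eta q^{\alpha/2}\qquad(2\le q\le2\cdot4^{k_*}).\tag{A.2}$$

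**Step 2: decomposition by rarity.** Fix $m$. Let $X'$ be an independent copy of $X=X_m$, and put $Y=|X-X'|$ and $b=b(m)=\mathbb EY$. Jensen's inequality gives $\mathbb E|X-w|\le b$. Since $\mathbb E\psi=0$,
$$\Bigl|\int V\,dQ-w\Bigr|=|\mathbb E[\psi(Z)(X-X')]|\le\mathbb E[|\psi(Z)|Y].$$
We may assume $b>0$. Put $\zeta_k=\exp(4^k-1)$ and
$$Y_0=Y\mathbf 1\{Y<b\zeta_1\},\qquad Y_k=Y\mathbf 1\{b\zeta_k\le Y<b\zeta_{k+1}\}\quad(k\ge1).$$
Write $y_k=\mathbb EY_k$. Call $(m,k)$ *active* if $k\le k_*$ and $y_k\ge8^{-k-1}b>0$. With $\bar y_k=\max\{y_k,8^{-k-1}b\}$, we have
$$\sup Y_k\le e^{6\cdot4^k}\bar y_k.\tag{A.3}$$

For $k\le k_*$, apply Hölder's inequality with $q=2\cdot4^k$. By (A.2) and (A.3),
$$\mathbb E[|\psi|Y_k]\le\|\psi\|_q(\sup Y_k)^{1/q}y_k^{1-1/q}\le C\eta2^{\alpha k}\bar y_k.$$
By Markov's inequality, the remainder $Y_>=\sum_{k>k_*}Y_k$ is nonzero with probability at most $1/\zeta_{k_*+1}$. Hence $\|Y_>\|_2\le e^{-4^{k_*}}\operatorname{osc}V$. The inactive indices $k\le k_*$ contribute at most $C\eta b$, and
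$$b\le b/7+\sum_{k\text{ active}}y_k+\mathbb EY_>.$$
Therefore
$$\Bigl|\int V\,dQ-w\Bigr|\le C\eta\Bigl(\sum_{k\text{ active}}2^{\alpha k}y_k+e^{-4^{k_*}}\operatorname{osc}V\Bigr).\tag{A.4}$$

Set $r_k=b\zeta_k/4$. Then $y_k\le2\mathbb E(Y-2r_k)_+$. This holds pointwise for $k\ge1$, and by Jensen's inequality for $k=0$. Since $Y\le|X-w|+|X'-w|$, it follows that
$$y_k\le2\bigl[L_m(w+r_k)+L_m(w-r_k)\bigr].\tag{A.5}$$

**Step 3: construction of the measure.** Give each active pair with $m\in K$ the interval $[w,w+r_k]$ and the weight $2^{\alpha k}$. Appendix A.3 shows that every finite family with pairwise disjoint intervals has total weight
$$W\le C\bigl(\Lambda_\alpha(CK)+2^{\alpha k_*}\bigr).\tag{A.6}$$
Let $\Psi(x)$ be the supremum of the weights of such families inside $(-\infty,x]$. Let $\lambda^+$ be the Stieltjes measure of this nondecreasing function. Its mass obeys the bound (A.6).

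If $[x,x']$ has weight $2^{\alpha k}$, appending it to a family on its left shows that $\Psi(x')\ge\Psi(x-)+2^{\alpha k}$. Hence $\lambda^+([x,x'])\ge2^{\alpha k}$. Since $L_m$ is nonincreasing to the right of $w$,
$$\int L_m\,d\lambda^+\ge\int_0^\infty\max\{2^{\alpha k}:k\text{ active},\ L_m(w+r_k)>\tau\}\,d\tau\ge\frac12\sum_{k\text{ active}}2^{\alpha k}L_m(w+r_k).$$
Here an empty maximum is zero. Applying the construction to $-V$ and reflecting gives a measure $\lambda^-$ for the left intervals. By (A.4) and (A.5), $\lambda=\lambda^++\lambda^-$ has the required property. ∎

### A.3 Proof of the packing bound (A.6)

Let the active pairs be $(m_i,k_i)$, with disjoint intervals $[w_i,w_i+r_i]$. The points $m_i$ are distinct because the $w_i$ are. Put $\ell_i=2^{k_i}$, $b_i=b(m_i)$, $\delta_{ij}=|m_i-m_j|$, and
$$h_{ij}=\log\frac{|w_i-w_j|+b_i+b_j}{\min\{b_i,b_j\}}.$$
The total weight is $W=\sum_i\ell_i^\alpha$.

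**Step 1: comparison of distances.** We show that, for a universal $C_1\ge1$ and all $i\ne j$,
$$\tfrac15\min\{\ell_i,\ell_j\}^2\le h_{ij}\le C_1\bigl(\max\{\ell_i,\ell_j\}+\delta_{ij}\bigr)(1+\delta_{ij}).\tag{A.7}$$
If $w_i<w_j$, disjointness gives $h_{ij}\ge\log(1+\zeta_{k_i}/4)\ge\ell_i^2/5$. This is the lower bound.

For the upper bound, regard $Y_{k_i}$ at $m_i$ as a function $\xi$ of a standard Gaussian vector $\mathbf Z\in\mathbb R^{2d}$. Put $\bar z=\mathbb E[\xi\mathbf Z]/\mathbb E\xi$. A change of measure and Jensen's inequality give
$$\mathbb E\xi(\mathbf Z+v)\ge e^{\langle v,\bar z\rangle-|v|^2/2}\,\mathbb E\xi.$$
Taking $v=\bar z$ and using (A.3) yields $|\bar z|^2\le12\ell_i^2$. Taking $v=(m_j-m_i,m_j-m_i)$ then yields
$$b_j\ge\frac{b_i}{8\ell_i^3}\exp(-5\ell_i\delta_{ij}-\delta_{ij}^2).$$
The same inequality holds with $i$ and $j$ exchanged.

Next integrate $|w_i-w_j|\le|V-w_i|+|V-w_j|$ against the minimum of the two Gaussian densities. The Bretagnolle–Huber inequality gives $|w_i-w_j|\le2e^{\delta_{ij}^2/2}(b_i+b_j)$. These estimates prove (A.7).

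**Step 2: separation of heavy points.** Put $C_2=80C_1$. Delete $j$ if some $i\ne j$ satisfies $\ell_i\ge\ell_j>C_2(1+\delta_{ij})$, and charge $j$ to one such $i$. In this case (A.7) gives $\ell_j^2/5\le2C_1\ell_i\ell_j/C_2$, so $\ell_j\le\ell_i/8$.

Suppose distinct $j,j'$ are charged to $i$ and $\ell_j=\ell_{j'}$. Then $1+\delta_{jj'}\le2\ell_j/C_2$, and (A.7) gives $\ell_j^2/5\le\ell_j^2/20$, which is impossible. So the values $\ell_j$ charged to $i$ are distinct powers of two, and their total weight is at most $\ell_i^\alpha/4$.

The deleted weight is therefore at most $W/4$. All surviving pairs satisfy
$$\min\{\ell_i,\ell_j\}\le C_2(1+\delta_{ij}).\tag{A.8}$$

**Step 3: extraction of a thin set.** For an integer $t\ge1$, call $i$ *$t$-light* if $\ell_i\le3C_2t$. By (A.7), two $t$-light points within distance $2t$ have $h_{ij}\le T:=C_3t^2$, where $C_3$ is a large constant. For each $t$, we make two deletions among the $t$-light points.

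First, delete those for which $\log b_i$ lies in a periodic union of closed intervals of length $T$ and period $Te^T$. Some shift of these intervals deletes at most an $e^{-T}$ fraction. The other points form layers, one for each gap. Points in different layers have $h_{ij}>T$.

Second, sort each layer by $w_i$ and split it into consecutive blocks of $\lceil e^{3T}\rceil$ points, the last possibly shorter. Choose a level $x$ between each pair of adjacent blocks, and delete all points of the layer with $|w_i-x|\le e^Tb_i$. Survivors in different blocks now have $h_{ij}>T$.

To count the second deletion, note that points with $b_i\in[\beta,e\beta)$ have values $w_i$ at least $\beta/4$ apart. One level $x$ therefore deletes at most $Ce^T$ of them. A layer is covered by at most $Te^T+1$ such ranges, so one level deletes at most $CTe^{2T}$ points. The deleted fraction is at most $CTe^{-T}$.

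The weights of $t$-light points lie between $1$ and $(3C_2t)^2$. For large $C_3$, the weight deleted over all $t$ is thus at most
$$W\sum_{t\ge1}Ct^2\,(C_3t^2)e^{-C_3t^2}\le W/4.$$

Consider a $t$-connected set of at least two survivors. By (A.8), its points that are not $t$-light are more than $2t$ apart. Each has a $t$-light neighbor within distance $t$, and these neighbors are distinct. The $t$-light points are $2t$-connected, so they lie in one block. The set therefore has at most $2\lceil e^{3T}\rceil\le e^{C_4t^2}$ points.

Finally, keep one heaviest point from each $1$-connected component of the survivors. The resulting set $F$ has weight at least $e^{-C_4}W/2$. Its $t$-connected subsets are singletons for $t\le1$, and have at most $e^{4C_4t^2}$ points for real $t\ge1$. Hence $2\sqrt{C_4}\,F$ is thin. By (3.4), it remains to prove
$$\sum_{i\in F}\ell_i^\alpha\le C\bigl(|F|+\mathrm{MST}_\alpha(F)+2^{\alpha k_*}\bigr).\tag{A.9}$$

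**Step 4: tours in the upper half-plane.** List any nonempty subfamily in any order, and call consecutive pairs *links*. Let $i^*$ have the rightmost interval. We claim that
$$\sum_{i\ne i^*}\ell_i^2\le8\sum_{\text{links }ij}(1+h_{ij}).\tag{A.10}$$
For each link, join $(w_i,b_i)$ to $(w_j,b_j)$ by moving up to height $|w_i-w_j|+b_i+b_j$, then across, then down. The hyperbolic length of this piece, meaning the integral of arc length divided by height, is at most $2h_{ij}+1$.

Let $A(\rho)$ be the Euclidean length of the whole curve below height $\rho$. Put $I_\rho=\{i\ne i^*:4b_i\le\rho\le r_i\}$. The boxes
$$(w_i-\rho/2,\,w_i+\rho/2)\times(0,\rho/2),\qquad i\in I_\rho,$$
are disjoint, and none contains $(w_{i^*},b_{i^*})$. The curve visits $(w_i,b_i)$, so it has length at least $\rho/4$ in each box. Thus $|I_\rho|\le4A(\rho)/\rho$. Integration against $d\rho/\rho$ gives
$$\sum_{i\ne i^*}\log\frac{r_i}{4b_i}\le4\int_0^\infty\frac{A(\rho)}{\rho^2}\,d\rho\le4\sum_{\text{links}}(2h_{ij}+1).$$
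We have $\log(r_i/4b_i)\ge\ell_i^2-4$, and the number of indices $i\ne i^*$ equals the number of links. This proves (A.10).

Now list $F$ and cut the list at every link with $1+h_{ij}>\tau$. Apply (A.10) to each piece. Each piece has one exceptional index, so
$$\sum_{i\in F}\min\{\ell_i^2,\tau\}\le8\sum_{\text{links}}\min\{1+h_{ij},\tau\}+\min\{4^{k_*},\tau\}.$$
For $\alpha=2$, let $\tau\to\infty$. For $\alpha=1$, use $\sqrt x=\frac14\int_0^\infty\min\{x,\tau\}\tau^{-3/2}d\tau$. In both cases,
$$\sum_{i\in F}\ell_i^\alpha\le8\sum_{\text{links}}(1+h_{ij})^{\alpha/2}+2^{\alpha k_*}.$$
By (A.7) and Young's inequality,
$$(1+h_{ij})^{\alpha/2}\le\tfrac1{32}(\ell_i^\alpha+\ell_j^\alpha)+C(1+\delta_{ij}^\alpha).$$
Each index belongs to at most two links, so the first term can be absorbed on the left.

It remains to choose the list. Walk depth-first around a rooted minimum spanning tree of $F$. List even-depth vertices at their first visit and odd-depth vertices at their last. At every odd time, either the current vertex or the next one is listed. Consecutive listed vertices are therefore at most three steps apart. The walk uses each edge twice, so $\sum_{\text{links}}\delta_{ij}^\alpha\le6\,\mathrm{MST}_\alpha(F)$. This proves (A.9). ∎

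### A.4 Proof of Lemma 4.3

Put $W=\sum_{j=1}^N\ell_j^\alpha$ and $\vartheta=\sum_{u\ge1}(1+u)^{1-\Theta/20}$. Taking $\Theta$ large makes $\vartheta$ as small as needed. Choose the constant in the hypothesis so that $(1-\gamma)x_{N+1}\le\vartheta/N$. In particular, $\gamma\ge1/2$. Call $1,\dots,N$ the *interior* indices. Standard Gaussian tail bounds give $40<G_j\le e^{\ell_j^2}$.

**Step 1: leakage between cells.** Let $\phi_i$ be the density of $\mathcal N(p_i,I)$. Put $V_i=x_i+G_i\mathbf 1_{U_i}$ for interior $i$, and $V_i=x_i$ at the two ends. Then $V=V_i$ on $\Omega_i$. For $k\ne i$, define
$$\epsilon_{ik}=\int_{\Omega_k}|V_k-V_i|\,\phi_i.$$
Write $\delta=\delta_{ik}$. On $\Omega_k$ we have $\phi_i\le\sqrt{\phi_i\phi_k}=e^{-\delta^2/8}\phi_{\rm mid}$, where $\phi_{\rm mid}$ is the Gaussian density centered at the midpoint. With $j=\max\{i,k\}$, condition (a) gives
$$|V_k-V_i|\le(1+|k-i|)e^{\delta^2/100}+G_j\mathbf 1_{U_j}\le e^{\delta^2/50}+G_j\mathbf 1_{U_j}.$$
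The last term is absent if $j=N+1$. Otherwise, condition (b) leaves two cases. Either $G_j\le e^{\delta^2/100}$, or reaching $U_j$ from the midpoint requires $Z^1>\ell_j$. In all cases,
$$\epsilon_{ik}\le2e^{-\delta^2/10}\le2(1+|k-i|)^{-\Theta/20}.\tag{A.11}$$
By (c), the last bound improves by a factor $1/N$ if either index is an end.

Put $\chi_1(u)=u$, $\chi_2(u)=u^2-1$, and $\ell_{N+1}=2$. Under the midpoint law, $|\chi_\alpha(y^1-p_i^1)|\le(1+\delta+|Z^1|)^\alpha$. Also $\mathbb E[|Z^1|^\alpha\mid Z^1>\ell_j]\le C\ell_j^\alpha$. The same computation therefore gives
$$\int_{\Omega_k}|V_k-V_i|\,|\chi_\alpha(y^1-p_i^1)|\,\phi_i\le C\ell_j^\alpha e^{-\delta^2/10}.\tag{A.12}$$
Here $C$ does not depend on $\Theta$. The polynomial factor in $\delta$ is absorbed because $1/8-1/50>1/10$.

**Step 2: means and crossings.** Summing (A.11) gives $|w_j-x_j-1|\le4\vartheta$ for interior $j$, and
$$0\le w_0\le2\vartheta/N,\qquad0\le x_{N+1}-w_{N+1}\le2\vartheta/N.$$
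Thus the $w_j$ increase and bracket the range of $\bar V$, so $\pi$ is well defined. The identity $V=\mathcal R+\gamma\mathbb E_aw_a$ shows that $V$ is its value function. We may take $M=2/N$.

Write $L_i=L_{p_i}$ and fix an interior $j$. The number $L_j(w_j)$ is within $8\vartheta$ of $2(1-\bar\Phi(\ell_j))$. For $i<j$ we have $V_i<w_j$, and $V>w_j$ only in cells with index $k\ge j$. Hence $L_i(w_j)\le2\sum_{k\ge j}\epsilon_{ik}$. Similarly, $L_i(w_j)\le2\sum_{k\le j}\epsilon_{ik}$ for $i>j$. In each case at most $u$ pairs $(i,k)$ have $|i-k|=u$. Therefore
$$1\le L_j(w_j)\le3,\qquad\sum_{\text{interior }i\ne j}L_i(w_j)\le8\vartheta,\qquad L_0(w_j),\,L_{N+1}(w_j)\le\frac{4\vartheta}N.\tag{A.13}$$

**Step 3: occupation probabilities.** Let $\nu_i$ be the probability of action $i$ under $\mu$, and put $\tau=\int|V-\bar V|\,d\mu\le1/N$. The policy randomizes only between adjacent values of $w$. So, for interior $j$,
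$$\mathbb E_a|w_a-w_j|=|\bar V(s)-w_j|=|V(s)-w_j|-|V(s)-\bar V(s)|.$$
Applying (A.1) to $|V-w_j|$ yields
$$\Bigl|\sum_i\nu_iL_i(w_j)-\tau\Bigr|\le(1-\gamma)x_{N+1}\le\vartheta/N.\tag{A.14}$$
In particular, $\nu_j\le\tau+\vartheta/N\le2/N$.

After an end action $i$, Markov's inequality shows that $V=x_i$ with probability at least $1/2$. On that event, $|V-\bar V|=1/N$. Thus (A.1) gives $N\tau\ge(\nu_0+\nu_{N+1})/4$. It follows that $1=\sum_i\nu_i\le5N\tau+\vartheta$, so $\tau\ge1/(6N)$. Now (A.13) and (A.14) give $3\nu_j\ge\tau-21\vartheta/N$. For small $\vartheta$,
$$\frac1{20N}\le\nu_j\le\frac2N\qquad(1\le j\le N).$$

**Step 4: perturbation.** For $\alpha=1$, let $\mathcal T_u$ add $u$ to the first coordinate of the drift. For $\alpha=2$, let it change the first noise variance to $1+2u$. The error is at most $2|u|$ for small $u$, and the score at $u=0$ is $\chi_\alpha(Z^1)$.

These kernels are smooth in total variation, uniformly in $z$. Differentiating the Bellman equation and using (A.1) gives
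$$(1-\gamma)\frac{d}{du}V^\pi(s_0;\mathcal T_u)\Big|_{u=0}=\gamma\sum_i\nu_i\,\mathbb E[\chi_\alpha(Z^1)V(p_i+Z)].$$
Replace $V$ by $V_i$ in the $i$-th expectation. The result is zero at the ends, and is $G_i\ell_i^{\alpha-1}\phi(\ell_i)\ge\ell_i^\alpha$ in the interior.

By (A.12), the replacement errors sum to at most $C\vartheta W$ over interior indices. They are at most $C\vartheta W/N$ at each end. The right side is therefore at least $\gamma(1/20-C\vartheta)W/N\ge cMW$. Letting $u\to0$ in (3.1) proves the lemma. ∎

### A.5 Proof of Theorem 4.4

**Upper bound.** Write $\Lambda=\Lambda_\alpha(CK)$. If $\eta\Lambda\ge c$, the trivial bound $2MH$ suffices. Otherwise, Step 1 of Appendix A.2 shows that $|g-f|$ and the Frobenius norm of $\Sigma-I$ are at most $1/2$. Any two learned transition laws then have KL divergence at most $J=C(1+D)^2$.

Let $V$ be the learned value function. The Bellman equation and the Bretagnolle–Huber inequality give
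$$\operatorname{osc}V\le2M+(1-\tfrac12e^{-J})\operatorname{osc}V,$$
so $\operatorname{osc}V\le4Me^J$. Take the least $k_*$ with $4^{k_*}\ge J$. By (3.4), $2^{\alpha k_*}\le C\Lambda$, so Lemma 4.2 applies. Integrate its conclusion against $\gamma\mu$ and use Lemma 4.1:
$$\mathcal E\le C\eta\bigl[\Lambda(2M+\mathcal E)+M\bigr].$$
Since $\eta\Lambda$ is small, $\mathcal E\le C\Lambda M\eta$. The first claim of Lemma 4.1 completes the bound.

**Lower bound from two points.** Take $p,q\in K$, and rotate so that $q-p=(2\ell,0,\dots,0)$ with $\ell\ge0$. Let $V$ be the indicator of $\{y^1>p^1+\ell\}$. The agent selects drift $q$ when $V=1$, and drift $p$ otherwise. Use the reward $V-\gamma w_{a(s)}$, where $w_{a(s)}$ is the expected next value of $V$ under this rule. Then $V$ is the value function, and we may take $M=\bar\Phi(\ell)+1-\gamma$.

Shifting both drifts along the first coordinate changes both expected next values at rate $\phi(\ell)$. Using first-coordinate variances $1+2u$ at $p$ and $1-2u$ at $q$ changes both at rate $\ell\phi(\ell)$. Since $\phi(\ell)\ge c(1+\ell)\bar\Phi(\ell)$ and $\kappa_2\ge\kappa_1$, we obtain
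$$\kappa_\alpha(K)\ge c(1+D^\alpha),\qquad\kappa_\alpha(K,\gamma)\ge c\quad(\gamma\ge1/2).\tag{A.15}$$
The first bound lets $\gamma\to1$, and the second takes $p=q$.

**Lower bound from a thin set.** Let $F\subseteq K$ have at least two points, with $F/(4\sqrt\Theta)$ thin. Start with singleton lists and repeatedly merge the two closest lists. In each merge, put second the list whose last point has the larger first coordinate. Assign the distance between the two lists to the last point of the first list. By induction, the last point of each list maximizes the first coordinate in that list.

The result is an order $q_0,\dots,q_n$ with assigned distances $h_0,\dots,h_{n-1}$. The merges are those of Kruskal's algorithm, so their distances are nondecreasing and $\sum_jh_j^\alpha=\mathrm{MST}_\alpha(F)$. Set $\ell_j=h_j/10$, which is at least $2$ by thinness.

For $i<k$, the points $q_i$ and $q_k$ first join at a merge of distance $h\le|q_i-q_k|$. Every $h_j$ with $i\le j<k$ is at most $h$. The merged list is $h$-connected, so $1+k-i\le e^{h^2/(16\Theta)}$. This proves condition (a).

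For condition (b), consider the list ending at $q_k$ when $h_k$ is assigned. Its points have first coordinate at most $q_k^1$. All other points are at distance at least $h_k$ from $q_k$.

To obtain (c), delete the interior points within distance $\rho=\sqrt{\Theta\log(n+1)}$ of $q_0$ or $q_n$. Conditions (a) and (b) pass to the remaining list. The two ends are already at least $\rho$ apart by (a).

By thinness, each of the two balls contains at most $(n+1)^{1/4}$ points. By (a), all points in a ball except the last have $h_j\le2\rho$. Since $\mathrm{MST}_\alpha(F)\ge n$, the deleted part of $\sum_jh_j^\alpha$, together with $h_0^\alpha$, is at most
$$2(n+1)^{1/4}(2\rho)^\alpha+2D^\alpha\le\tfrac12\mathrm{MST}_\alpha(F)+C+2D^\alpha.$$
If an interior point remains, Lemma 4.3 bounds the remaining sum by $C\kappa_\alpha(K)$. Otherwise that sum is zero. With (A.15), this gives $1+\mathrm{MST}_\alpha(F)\le C\kappa_\alpha(K)$. Take the supremum over $F$. ∎

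### A.6 Proof of Corollary 4.5

Against stationary opponents, stationary deviations approach the best-response value at each initial state. Applying Theorem 4.4 to $\pi$ and to these deviations proves (a).

For (b), Appendix A.5 supplies a game with finitely many actions, a state-only reward, and transition laws $Q_{i,u}$ depending only on the action $i$. Under its policy, the value at $s_0$ has derivative at least $\Delta=c\Lambda_\alpha(cK)MH$ at $u=0$.

Purify that policy with respect to all the measures $Q_{i,0}$ and $\partial_uQ_{i,u}|_{u=0}$, obtaining a rule $a(s)$. This preserves the transition matrix of the action sequence and its first derivative. It therefore preserves the continuation value of each action and its first derivative. Choose $a(s_0)$ to maximize that derivative; changing one state does not affect the matrix. The uncontrolled chain $Q_{a(s),u}$ then has value derivative at least $\Delta$ at $s_0$.

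Give the agent new actions $\omega\in\{-1,1\}$, and set $\mathcal T_u(\cdot\mid s,\omega)=Q_{a(s),\omega u}$. At $u=0$, all policies have the same value $v_0$ at $s_0$. A second-order expansion of the Bellman equation gives
$$V^\pi(s_0;\mathcal T_u)+V^\pi(s_0;\mathcal T_{-u})=2v_0+O(u^2),$$
uniformly over stationary $\pi$. For $u>0$, one constant action achieves at least $v_0+u\Delta-O(u^2)$ in each model. The two gaps therefore sum to at least $u\Delta$ for small $u$. Take $u=\eta/2$.

The one-step KL divergence between the two models is at most $Cu^2$. For $u=c/\sqrt T$, the chain rule and Pinsker's inequality show that the two data laws have overlap at least $1/2$, even under adaptive sampling. The two expected gaps thus sum to at least $u\Delta/2$. ∎

### A.7 Proof of Corollary 4.6

**Upper bound.** The reproducing property gives $f_j(z)=\langle f_j,k(\cdot,z)\rangle$. The operator with rows $f_j$ has Hilbert–Schmidt norm at most $B\sqrt d$. So, after the dilation in Theorem 4.4, the drift range lies in an ellipsoid with semiaxes $a_1\ge\dots\ge a_d\ge0$ and $\sum_ja_j^2\le A^2$, where $A=C\beta\sqrt d$.

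Set $r=\min\{d,\lceil A\rceil\}$. The projection onto the first $r$ axes, enlarged by a ball of radius $\sqrt r/2$, lies in the ellipsoid with semiaxes $(2a_j^2+r/2)^{1/2}$. By comparing volumes, the projection has a $\sqrt r$-net of size at most
$$\prod_{j\le r}(2+8a_j^2/r)^{1/2}\le(2+8A^2/r^2)^{r/2}.$$
Any remaining semiaxes are at most $A/\sqrt r\le\sqrt r$. Thus this many balls of radius $2\sqrt r$ cover the ellipsoid. Each ball holds at most $e^{16r}$ points of a thin set $F$, so $\log|F|\le C(1+E)$.

Every tree edge has length at most $2A$, and $\log(1+A)\le d\log(1+A/d)\le CE$. The thin length is therefore at most $Ce^{CE}$. Combine Theorem 4.4 with (3.2).

**Lower bound.** Any $N+2$ points with pairwise distances at least $\sqrt{\Theta\log(N+2)}$ form a counter with all $\ell_j=2$. Here $x_{N+1}\le CN$, so Lemma 4.3 gives amplification $cN$ whenever $H\ge CN^2$.

The cube $[-R,R]^r$ contains a set with this separation and size at least $c(1+R^2)^{cr}$. Fix a large constant $R_0$ and consider two cases.

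- If $R\le R_0$, Hoeffding's inequality and greedy selection give at least $e^{r/8}$ vertices at pairwise distance at least $R\sqrt r$. Keep $\lfloor\exp(r\min\{1/8,R^2/\Theta\})\rfloor$ of them.
- If $R>R_0$, comparing volumes gives at least $(\sqrt R/3)^r$ points at pairwise distance at least $\sqrt{Rr}$. Keep $\lfloor(\sqrt R/3)^r\rfloor$ of them.

Pass to a subset if $H$ requires it, and use (A.15) if fewer than three points remain. For any isometric copy of the cube, the amplification is then at least $c\min\{\sqrt H,(1+R^2)^{cr}\}$.

If $\beta\sqrt d\le1$, then $E\le1$, and (A.15) with $K=\{0\}$ suffices. Otherwise take $r=\min\{d,\lceil\beta\sqrt d\rceil\}$. Label actions by vectors $a\in[-1,1]^r$, and use the kernel $\langle a,a'\rangle/r$, whose diagonal is at most $1$. Let $f$ repeat each coordinate $\beta a_j/\sqrt r$ exactly $\lfloor d/r\rfloor$ times, padded with zeros.

Each coordinate of $f$ has RKHS norm at most $\beta$. The range is isometric to $[-R,R]^r$ with $R=\beta\sqrt{\lfloor d/r\rfloor/r}$. If $r=\lceil\beta\sqrt d\rceil$, then $R\ge1/3$ and $r\ge E$. Otherwise $r=d$ and $R=\beta/\sqrt d>1$. In both cases, $r\log(1+R^2)\ge cE$. ∎

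### A.8 Proof of Corollary 4.7

Let $F$ be $a$-separated, and let $F_1$ be a maximal $\Delta$-separated subset, where $\Delta\ge a$. Then $|F|\le(1+2\Delta/a)^d|F_1|$, and
$$\mathrm{MST}_\alpha(F)\le\mathrm{MST}_\alpha(F_1)+|F|\Delta^\alpha,\qquad(|F_1|-1)\Delta^\alpha\le\mathrm{MST}_\alpha(F_1).$$
Changing the separation, or dilating $K$, therefore changes $T_\alpha$ by a factor depending only on $d$ and the change. Thin sets are $1/2$-separated, so $\Lambda_\alpha\le C_dT_\alpha$.

For the reverse inequality, let $F$ be $\Delta$-separated, with $\Delta=\Delta(d)$ large. For each integer $j\ge\Delta$ and each coordinate, delete the points in a uniformly shifted periodic family of closed slabs of width $j$ and period $dj^3$. Each point is deleted with probability at most $\sum_{j\ge\Delta}j^{-2}\le1/4$.

For $t<\Delta$, every $t$-connected set of survivors is a singleton. For $t\ge\Delta$, it lies in a cube of side $d\lceil t\rceil^3$, and so has at most $(1+d\lceil t\rceil^3)^d\le e^{t^2}$ points. Thus the surviving set $F'$ is thin.

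Each component of $F$ at scale $t$ keeps a point with probability at least $3/4$. Whenever $n_t(F)\ge2$,
$$\mathbb E(n_t(F')-1)_+\ge\tfrac34n_t(F)-1\ge\tfrac12(n_t(F)-1).$$
By (3.3), some realization keeps at least half of $\mathrm{MST}_\alpha(F)$. Hence $T_\alpha\le C_d\Lambda_\alpha$, and Theorem 4.4 completes the proof. ∎
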